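# Fitting Can Amplify Drift: Minimax Rates for Fold-Weighted Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Baranovski (2026) bounds the selection error of fold-weighted cross-validation under Hölder drift by a drift term, a validation-noise term, and an estimation term. The last is $C/\sqrt N$, for complexity $C$ and training size $N$, and it remains however slow the drift is. We determine how far it can be reduced. We assume independent batches of equal size, bounded loss, empirical risk minimization, one-step deployment, known drift constants, and a long record. When configurations are judged by their population minimizers, no rule based on fold scores reduces the term in the worst case. When they are judged by the expected risk of their fits, slow drift does reduce it, and we find the minimax rate up to absolute constants. Fitting can multiply drift by a factor of order $C\sqrt N$, or of order $d$ for classification with at most $2^d$ models per configuration, and by no more. Fold weighting attains the resulting rates, and the lower bounds hold for every rule with access to the raw data. For example, take two such classification configurations, one observation and drift $L$ per period, and $d\le N\le (dL^2)^{-1/3}$. The minimax selection error is then of order $d^{2/3}L^{1/3}$, larger than the classical rate $(dL)^{1/3}$ for learning under drift.

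## 1 Introduction

Drift changes a fold score in two ways. It changes the distribution on which the model is scored, and it changes the data from which the model is learned. The first effect is at most the total variation distance moved. The second passes through the fitting procedure and can be much larger.

Baranovski (2026) controls the second effect by comparing every fit with the best model in its class. This costs an estimation term $C/\sqrt N$ in each fold, where $N$ is the size of a training window. With equal batches, no choice of weights shrinks that term, and it stays in the bound even if nothing drifts. It is also visible in that paper's flight-delay study. With small batches, cross-validation prefers a small model and is charged for it, because the oracle is defined by fits on unlimited data.

We ask how much of this term is needed. We study two targets. The *population risk* of a configuration is the deployment risk of its population minimizer, as in Baranovski (2026). Its *fitted risk* is the expected deployment risk of its fit on the final window. Let $D$ be the drift bound over one training window, and let $V$ be the optimal balance of drift and validation noise for comparing fixed predictors. Under the assumptions of Section 2, we obtain three minimax rates, each truncated at one.

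1. For population risk, the best rule based on fold scores has error of order $D+V+C/\sqrt N$ (Theorem 2). The optimized bound of Baranovski (2026) is thus sharp apart from constants and its logarithm of the number of folds, even against signed or data-dependent weights.
2. For fitted risk, the estimation term becomes $\min\{C/\sqrt N,\ CN^{1/(4\alpha+2)}V\}$, where $\alpha$ is the Hölder exponent (Theorem 3). With a fixed number of configurations, this is of smaller order exactly when $D\ll 1/N$.
3. For fitted risk in classification, with at most $2^d$ models per configuration and order-invariant fits, it becomes $\min\{\sqrt{d/N},\ d^{(\alpha+1)/(2\alpha+1)}V\}$ (Theorem 4). The threshold moves to $D\ll1/\sqrt{dN}$.

Fixed fold weights that depend on the drift constants attain all three rates. The last two lower bounds apply to every selection rule, whether or not it uses cross-validation.

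Sections 2 and 3 define the model and the rules. Section 4 states the results, Section 5 gives the examples that amplify drift, and Section 6 lists open problems. The appendix contains a notation summary and all proofs.

### 1.1 Related Work

**Learning and selection under drift.** With drift $L$ per observation, a class of VC dimension $d$ can be learned with excess risk of order $(dL)^{1/3}$, and this is optimal (Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) extend the upper bound to discrepancy, and Mazzetto and Upfal (2023) adapt to unknown drift. Brock and Nagler (2026a, 2026b) give fast rates and finer drift terms for weighted risk minimization. These results compare a learned predictor with an optimal one. Han, Huang, and Wang (2024) select among *given* predictors and adapt to the drift up to logarithms. Our term $V$ is the familiar rate for that problem. The fitted risk differs from these targets because it depends on the distribution through the training sample as well.

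**Evaluating a learning procedure.** Dietterich (1998) separates the evaluation of a fitted model from that of the procedure that produced it. For i.i.d. data, Luo and Barber (2024) show that black-box tests of a procedure need many times its training size. Their argument lets a rare observation change the output, an idea we also use in Section 5.1. Nachum, Urbanke, and Weinberger (2026) use the majority rule to prove limits for $k$-fold cross-validation, and our lower bound for $D$ uses that rule too. Kearns and Ron (1999) bound the effect of one observation on the risk of an empirical risk minimizer through uniform convergence. That approach gives our factor $C\sqrt N$, but not the factor $d$. We know of no earlier minimax rate for selecting among fitted procedures under drift.

## 2 Setup

We use the model of Baranovski (2026), with equal batches, losses scaled to $[0,1]$, one validation period per fold, and deployment at $T+1$. Write $z=(x,y)$ for an observation, $\ell_f(z)$ for the loss of a model $f$, and $R_P(f)=\mathbb E_P\ell_f$ for its risk. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $a\wedge b=\min\{a,b\}$.

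### 2.1 Distributional Drift

**Assumption 1 (Independent Sampling).** Period $t=1,\dots,T$ supplies $B$ observations from $P_t$. All observations are independent.

**Assumption 2 (Hölder Drift).** For some $L>0$ and $\alpha\in(0,1]$, $d_{\mathrm{TV}}(P_t,P_{t'})\le L|t-t'|^\alpha$ for all $t,t'\ge0$.

We abbreviate $R_{P_t}$ to $R_t$. A training window has $h<T$ periods and $N=Bh$ observations.

### 2.2 Hypothesis Classes

**Assumption 3 (Configurations).** There are $J\ge2$ configurations. Configuration $\lambda$ has a class $\mathcal F_\lambda$ with losses in $[0,1]$, and a measurable map $\hat f_\lambda$ that sends a sample of size $N$ to an empirical risk minimizer in $\mathcal F_\lambda$.

**Assumption 4 (Statistical Complexity).** There is $C\in[1,\sqrt N]$ with the following property. Take any $\lambda$ and any $n$ independent observations from any periods, with average distribution $Q$ and empirical risk $\hat R$. Then $R_Q$ has a minimizer in $\mathcal F_\lambda$, the supremum below is measurable, and
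$$
\mathbb E\sup_{f\in\mathcal F_\lambda}\bigl(R_Q(f)-\hat R(f)\bigr)\le C/\sqrt n .
$$

The next assumption is used only where stated.

**Assumption 5 (Classification).** Losses take values in $\{0,1\}$, and $|\mathcal F_\lambda|\le2^d$ for some $d\in[1,N]$. The fits do not depend on the order of the sample.

Under Assumption 5, Hoeffding's lemma gives Assumption 4 for all distributions with $C=\sqrt d$, and we use that value. There is no margin condition.

### 2.3 Two Deployment Risks

Let $S_{\mathrm{fin}}$ be the sample from the last $h$ periods and $Q_h$ its average distribution. Let $f^\star_\lambda$ minimize $R_{Q_h}$ over $\mathcal F_\lambda$. The population risk and the fitted risk are
$$
\mathcal R(\lambda)=R_{T+1}(f_\lambda^\star),\qquad
\bar{\mathcal R}(\lambda)=\mathbb E\,R_{T+1}\bigl(\hat f_\lambda(S_{\mathrm{fin}})\bigr).
$$
Both are deterministic functions of $\lambda$. The *selection error* of a data-dependent choice $\hat\lambda$ is $\mathbb E\mathcal R(\hat\lambda)-\min_\lambda\mathcal R(\lambda)$, or the same expression with $\bar{\mathcal R}$.

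The rates involve
$$
D=Lh^\alpha,\qquad
H_0=\Bigl(\frac{\log J}{BL^2}\Bigr)^{\frac1{2\alpha+1}},\qquad
V=L^{\frac1{2\alpha+1}}\Bigl(\frac{\log J}{B}\Bigr)^{\frac{\alpha}{2\alpha+1}} .
$$
Drift and validation noise balance over $H_0$ periods, since $LH_0^\alpha=\sqrt{\log J/(BH_0)}=V$. We call the record *long* if $T\ge2h+\lceil H_0\rceil$.

## 3 Cross-Validation and Other Selection Rules

There are $K=T-h$ folds. Fold $k$ fits $\hat f_{\lambda,k}$ on periods $k,\dots,k+h-1$, whose average distribution is $Q^{(k)}$. Its score $\widehat{\mathrm{CV}}_k(\lambda)$ is the mean loss of that fit on period $k+h$. Given deterministic weights $w_k\ge0$ summing to one, weighted cross-validation minimizes
$$
\widehat{\mathrm{CV}}_w(\lambda)=\sum_kw_k\widehat{\mathrm{CV}}_k(\lambda).
$$

A *selection rule* is any function of the record, possibly randomized, that returns a configuration. It may know the classes, the fitting maps, and all constants, but not the path $(P_t)$. A *score rule* sees the record only through the $K\times J$ table of fold scores. Score rules include signed weights and weights tuned on that table.

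We say that the *minimax rate* over a family of rules is $\psi$ when both of the following hold.

- Weighted cross-validation, with weights depending only on $T$ and the constants of Section 2, has selection error $\lesssim\psi$ whenever the assumptions hold.
- There are classes, fitting maps, and finitely many paths satisfying the assumptions, such that every rule in the family has selection error $\gtrsim\psi$ on one of the paths.

## 4 Main Results

We begin with a standard consequence of Assumption 4. A centered variable $X$ has *variance proxy* $v$ if $\mathbb Ee^{tX}\le e^{t^2v/2}$ for all real $t$.

**Lemma 1 (Estimation error).** *Let Assumptions 3 and 4 hold, and fix $\lambda$. Let $S$ consist of $N$ independent observations as in Assumption 4, with average distribution $Q$, and put $e(S)=R_Q(\hat f_\lambda(S))-\min_{\mathcal F_\lambda}R_Q$. There is a function $W\ge e$ with $\mathbb EW\le C/\sqrt N$ that changes by at most $2/N$ when one observation changes. Moreover, $W-\mathbb EW$ has variance proxy $1/N$, $e-\mathbb Ee$ has variance proxy $\lesssim C^2/N$, and $\mathbb Ee^2\le2C^2/N$.*

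### 4.1 One Fold

Put $\delta_k=1\wedge L(T+1-k)^\alpha$. This bounds the total variation distance between any two mixtures of $P_k,\dots,P_{T+1}$. Define the *amplification factor*
$$
A=C\sqrt N\quad\text{in general},\qquad A=d\quad\text{under Assumption 5}.
$$

**Lemma 2 (One fold).** *Let Assumptions 1–4 hold, with $A$ as above. For every configuration $\lambda$ and fold $k$,*
$$
\bigl|\mathbb E\,R_{T+1}(\hat f_{\lambda,k})-\bar{\mathcal R}(\lambda)\bigr|\lesssim A\,\delta_k .
$$

Both risks here are evaluated at deployment, so the lemma isolates the effect of drift on training. Its right side vanishes with the drift. The proof, in Appendix C, bounds the expected effect of one training observation by a multiple of $A/N$. Section 5 shows that both values of $A$ are attained up to constants.

### 4.2 Arbitrary Weights

**Theorem 1 (Weighted Upper Bound).** *Let Assumptions 1–4 hold, with $A$ as above. For deterministic weights $w$, put*
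$$
\delta_w=\sum_kw_k\delta_k,\qquad \nu_w=\|w\|_2\sqrt{\frac{\log J}{B}} .
$$
*Weighted cross-validation satisfies*
$$
\boxed{\ \mathbb E\bar{\mathcal R}(\hat\lambda)-\min_\lambda\bar{\mathcal R}(\lambda)\ \lesssim\ \delta_w+\nu_w+\min\Bigl\{\frac C{\sqrt N},\ A\delta_w+C\nu_w\Bigr\}.\ }
$$
*Its selection error for $\mathcal R$ is $\lesssim\delta_w+\nu_w+C/\sqrt N$.*

*Proof sketch.* The excess risk of each fold's fit can be treated as error, which gives $C/\sqrt N$. It can instead be treated as part of the target. Its mean is then off by a multiple of $A\delta_k$, and its fluctuations average out over disjoint training windows, leaving $C\nu_w$. Appendix D has the details. ∎

### 4.3 Population Risk

**Theorem 2 (Minimax Rate for Population Risk).** *Under Assumptions 1–4, on a long record, the minimax rate for $\mathcal R$ over score rules is*
$$
\boxed{\ 1\wedge\Bigl(D+V+\frac C{\sqrt N}\Bigr).\ }
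$$

*Proof sketch.* Fixed predictors force $V$. Two models that nearly tie on the final window and separate at deployment force $D$. A class whose best model is always displaced by an overfitted one forces $C/\sqrt N$, since the fold scores then say nothing about that model. Appendix G has the details. ∎

At fixed confidence, Theorem 2 of Baranovski (2026) gives this order with an additional term $\sqrt{\log K/N}$. In the worst case, any larger improvement requires more assumptions, more information than the fold scores, or a different target.

### 4.4 Fitted Risk

The two targets differ by at most $2D+C/\sqrt N$, so the same upper bound applies to $\bar{\mathcal R}$. The next two theorems give the exact order of the possible improvement.

**Theorem 3 (Minimax Rate for Bounded Losses).** *Under Assumptions 1–4, on a long record, the minimax rate for $\bar{\mathcal R}$ over all selection rules is*
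$$
\boxed{\ 1\wedge\Bigl(D+V+\min\Bigl\{\frac C{\sqrt N},\ C\,N^{\frac1{4\alpha+2}}\,V\Bigr\}\Bigr).\ }
$$

**Theorem 4 (Minimax Rate for Classification).** *Under Assumptions 1–3 and 5, on a long record, the minimax rate for $\bar{\mathcal R}$ over all selection rules is*
$$
\boxed{\ 1\wedge\Bigl(D+V+\min\Bigl\{\sqrt{\frac dN},\ d^{\frac{\alpha+1}{2\alpha+1}}\,V\Bigr\}\Bigr).\ }
$$

*Proof sketch.* For the upper bounds, apply Theorem 1 with equal weights on a block of recent folds. For the lower bounds, let a rare subpopulation decide whether a configuration overfits, and let its drift be too small to detect. Section 5 gives the constructions, and Appendix G completes the proofs. ∎

The minima in Theorems 3 and 4 equal, respectively,
$$
\frac C{\sqrt N}\Bigl(1\wedge ND\log^\alpha J\Bigr)^{\frac1{2\alpha+1}}
\qquad\text{and}\qquad
\sqrt{\frac dN}\Bigl(1\wedge\sqrt{dN}\,D\log^\alpha J\Bigr)^{\frac1{2\alpha+1}} .
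$$
These give the thresholds of Section 1. Below the threshold, our weights cover fewer than the $H_0$ folds suggested by validation noise alone, by a factor $N^{1/(2\alpha+1)}$ or $d^{1/(2\alpha+1)}$.

For a concrete case of Theorem 4, take $B=1$, $\alpha=1$, and $J=2$. For all windows with $d\le h\le(dL^2)^{-1/3}$, the rate is $d^{2/3}L^{1/3}$, whereas the estimation term is $\sqrt{d/h}$. Choosing the better of two procedures then costs $d^{1/3}$ times the error of learning a near-best model in either class with a freely chosen window.

*Remark 1 (The deployed model).* The weights that attain these rates use no data from the last $h$ periods. Then $\mathbb E\bar{\mathcal R}(\hat\lambda)$ equals the expected risk of the model that is selected, refit, and deployed. So the upper bounds are oracle inequalities for that model with leading constant one. The lower bounds hold for the selection error of every rule, but they transfer to the deployed model's risk only for rules that ignore the final window. Choosing among the $J$ realized final fits is an easier problem. By Hoeffding's inequality, scoring them on the $\lceil H_0\rceil$ periods before their window has error $\lesssim D+V$.

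## 5 Examples

Any family of $[0,1]$-valued functions is a loss class: take $Y=0$, $f=\ell_f$, and absolute loss. For $\{0,1\}$-valued functions this is zero-one loss. We therefore describe models by their losses.

A *base problem* has observations $(\sigma,\xi)$. The variable $\xi$ has a fixed law and is independent of $\sigma\in\{-1,0,1\}$, and
$$
\mathbb P(\sigma=\pm1)=\kappa/2\pm\theta,\qquad \mathbb P(\sigma=0)=1-\kappa .
$$
Here $\kappa\in(0,1]$ is the share of a subpopulation, and changing $\theta$ to $\theta'$ moves the distribution by $|\theta-\theta'|$ in total variation. Given a class and a fitting map, let $g(\theta)$ be the expected risk of the fit when the $N$ training observations and the test observation all have parameter $\theta$. A steep $g$ makes selection hard.

**Lemma 3 (From slope to selection error).** *Suppose $g(0)-g(\theta)\ge a\theta$ on $[0,\theta_0]$, where $a>0$ and $0<\theta_0\le(\kappa/2)\wedge\sqrt{\kappa\log J/N}$. Then there are $J$ copies of the base class and $J$ paths satisfying Assumption 2 such that every selection rule has, on one of the paths, selection error for $\bar{\mathcal R}$ at least*
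$$
\frac a{60}\min\bigl\{\theta_0,\ \kappa^{\frac\alpha{2\alpha+1}}V\bigr\}.
$$

### 5.1 One Decisive Observation

Take $\kappa=1/N$, $\beta=C/\sqrt N$, and $\xi$ uniform on $[0,1]$. The class contains a simple model $f_0$ and a memorizing model $f_I$ for each $I\subset[0,1]$ with $|I|\le N$:
$$
\ell_{f_0}=\mathbf 1\{\sigma=-1\},\qquad \ell_{f_I}=\frac1{2N}+\frac\beta2\,\mathbf 1\{\xi\notin I\}.
$$
The best memorizing model has total training loss $1/2$. So a single observation with $\sigma=-1$ switches the fit from $f_0$ to a model whose risk is larger by at least $\beta/2$ when $\theta\ge0$.

### 5.2 Two Groups of Classifiers

Put $r=d/400$ and suppose $r\ge8$. Take $\kappa=1/r$ and $\gamma=\sqrt{r/N}\le1/20$. The class has a large group of $n_1$ uninformative classifiers and a smaller group of $n_2$ weakly informative ones.

When $\sigma=0$, the losses of all classifiers are independent Bernoulli variables, collected in $\xi$. Their mean is $p_1=1/2$ in group 1 and $p_2=1/2-\gamma$ in group 2. When $\sigma=+1$, exactly the classifiers of group 1 err. When $\sigma=-1$, exactly those of group 2 err. Ties are broken by a fixed order with group 2 first.

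We choose the group sizes so that the best training errors of the groups nearly agree. With $F_i$ the distribution function of $\mathrm{Bin}(n,p_i)$, set
$$
n=\lfloor(1-\kappa)N\rfloor,\qquad x_0=\lfloor(1/2-3\gamma)n\rfloor,\qquad n_i=\lceil1/F_i(x_0)\rceil .
$$
The extreme of many independent variables fluctuates less than any one of them (see Chatterjee, 2014). Here the best error count in a group fluctuates by order $\sqrt{N/d}$. A shift of order $1/\sqrt{dN}$ in $\theta$ can therefore change which group wins, and that changes the risk by order $\sqrt{d/N}$. The ratio of the two is $d$.

**Lemma 4 (Amplification).**

*(a) The class of Section 5.1 satisfies Assumption 4, and $g(0)-g(\theta)\ge C\sqrt N\,\theta/4$ for $0\le\theta\le1/(2N)$.*

*(b) There is an absolute constant $d_0$ such that, for $d_0\le d\le N$, the class of Section 5.2 satisfies Assumption 5, and $g(0)-g(\theta)\gtrsim d\,\theta$ for $0\le\theta\le1/(4\sqrt{rN})$.*

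## 6 Future Work

**Finite classes with real-valued losses.** For at most $2^d$ models with losses in $[0,1]$, our results place the worst amplification between the orders $d$ and $\sqrt{dN}$. The proof of the smaller bound uses that the loss takes two values, and we do not know whether it extends.

**Unknown drift.** Our weights depend on $L$ and $\alpha$. Window comparisons like those of Han, Huang, and Wang (2024) would have to allow for the training noise $C\nu_w$. We have not determined the cost of adaptation.

**Regular configurations.** Both examples make the fit jump between models that overfit by different amounts. The amplification for a specific family, such as ridge regression, may be much smaller. Any bound of the form in Lemma 2 can be used in Theorem 1.

## Appendix A: Notation Summary

| Symbol | Description |
|---|---|
| $B,\ h,\ N=Bh$ | Batch size, window width, training size |
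| $J,\ C,\ d$ | Number of configurations, complexity constant, bound on $\log_2$ of the class size |
| $L,\ \alpha,\ D=Lh^\alpha$ | Drift constants, drift bound over one window |
| $H_0,\ V$ | Horizon and rate at which drift and validation noise balance |
| $Q^{(k)},\ Q_h$ | Training mixtures of fold $k$ and of the final window |
| $\mathcal R,\ \bar{\mathcal R}$ | Population risk, fitted risk |
| $\delta_k,\ \delta_w,\ \nu_w$ | Drift bound for fold $k$, its weighted mean, validation noise |
| $A$ | Amplification factor |
| $\kappa,\ \theta,\ g$ | Subpopulation share, parameter, and expected risk in a base problem |

## Appendix B: Proof of Lemma 1

Let $f^\star$ minimize $R_Q$, and put
$$
W=\sup_f\bigl(R_Q(f)-\hat R(f)\bigr)+\hat R(f^\star)-R_Q(f^\star).
$$
Since $\hat R(\hat f_\lambda)\le\hat R(f^\star)$, we have $0\le e\le W$. Assumption 4 gives $\mathbb EW\le C/\sqrt N$. One observation moves $W$ by at most $2/N$, so McDiarmid's inequality gives the variance proxy $1/N$. Hence $\mathbb Ee^2\le(C^2+1)/N\le 2C^2/N$. Also $\|e\|_{L^p}\le\|W\|_{L^p}\lesssim C\sqrt{p/N}$ for all $p\ge1$. The moment characterization of sub-Gaussian variables gives the proxy for $e-\mathbb Ee$. ∎

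## Appendix C: Proof of Lemma 2

Fix $\lambda$ and $k$, drop $\lambda$ from the notation, and write $\delta=\delta_k$.

### C.1 Bounded Losses

If $\delta>N^{-1/2}$, then $C\sqrt N\delta>1$ and there is nothing to prove. Otherwise, pass from the law of the fold's training sample to that of $S_{\mathrm{fin}}$ one coordinate at a time.

At a given step, let $u(z)$ be the mean of $R_{T+1}(\hat f)$ with the changing coordinate fixed at $z$. Put $R^*=\inf_{\mathcal F}R_{T+1}$. The average distribution of the sample before the change is within $\delta$ of $P_{T+1}$. So Lemma 1 gives, for every $z$,
$$
0\le u(z)-R^*\le2\delta+\frac C{\sqrt N}+\frac2N\le\frac{5C}{\sqrt N}.
$$
The step moves the law of that coordinate by at most $\delta$, so it changes the mean by at most $5C\delta/\sqrt N$. The $N$ steps total at most $5C\sqrt N\delta$.

### C.2 Classification: An Auxiliary Bound

For the rest of Appendix C, let Assumption 5 hold. Let $Z_1,\dots,Z_n$ be i.i.d. from any $P$, with $n\ge2$. For an offset $v:\mathcal F\to\{0,1\}$, let $\mathcal M_v$ be the set of minimizers of $v(f)+\sum_i\ell_f(Z_i)$. We show
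$$
\mathbb E\Bigl[\max_{\mathcal M_v}R_P-\min_{\mathcal M_v}R_P\Bigr]\le\frac{364\,d}n. \tag{1}
$$
The use of entropy follows the proof of the level-one inequality by Impagliazzo, Moore, and Russell (2014). We write $Pu=\int u\,dP$ and $\|u\|^2=Pu^2$.

*Conditioning.* Fix an order on $\mathcal F$ along which risk is nondecreasing. Say that a sample of any size *selects* $f$ if $f$ is the last minimizer of its total loss plus $v$. Fix $f$ such that the event $E$ that $(Z_1,\dots,Z_n)$ selects $f$ has probability $p>0$. Let $\hat g$ be the first element of $\mathcal M_v$. Put
$$
\Delta=\mathbb E[R_P(f)-R_P(\hat g)\mid E]\ge0,\qquad \eta^2=\frac{\log(1/p)+d}n .
$$
It suffices to prove $\Delta\le182\eta^2$. Averaging over $f$ then gives (1), because the selected model has entropy at most $d$. We may assume $\eta\le1$.

For $g\in\mathcal F$, the difference $a_g=\ell_g-\ell_f$ is nonnegative on $\mathcal Z_0=\{\ell_f=0\}$ and nonpositive on $\mathcal Z_1=\{\ell_f=1\}$. Let $E_z$ be the event that $(z,Z_2,\dots,Z_n)$ selects $f$, and $E'$ the event that $(Z_2,\dots,Z_n)$ does. Then $E'\subseteq E_z$ for $z\in\mathcal Z_0$, and $E_z\subseteq E'$ for $z\in\mathcal Z_1$. With $\varphi(z)=\mathbb P(E_z)/p$ and $\varphi_0=\mathbb P(E')/p$, this gives
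$$
\varphi\ge\varphi_0\ \text{ on }\mathcal Z_0,\qquad\varphi\le\varphi_0\ \text{ on }\mathcal Z_1. \tag{2}
$$

Given $E$, each $Z_i$ has density $\varphi$ with respect to $P$. Relative entropy to a product measure is at least the sum of the marginal relative entropies, so
$$
P(\sqrt\varphi-1)^2\le P(\varphi\log\varphi)\le\frac{\log(1/p)}n\le\eta^2 .
$$
Define $u(z)=\mathbb P(a_{\hat g}(z)\ne0\mid E)$ and $u_j=u\mathbf 1_{\mathcal Z_j}$. Then $\mathbb E[a_{\hat g}(z)\mid E]=u_0(z)-u_1(z)$ and $\Delta=Pu_1-Pu_0$. From $|\varphi-1|\le2|\sqrt\varphi-1|+(\sqrt\varphi-1)^2$ and Cauchy–Schwarz,
$$
P(u|\varphi-1|)\le\Gamma:=2\eta\|u\|+\eta^2,\qquad P|\varphi-1|\le3\eta. \tag{3}
$$

*The bound on $\Delta$.* On $E$, every $g$ satisfies $\sum_ia_g(Z_i)\ge-1$. So $P(\varphi a_g)\ge-1/n$ for every fixed $g$. Averaging over the conditional law of $\hat g$ gives $P(\varphi(u_0-u_1))\ge-1/n$. Therefore
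$$
\Delta\le P\bigl((\varphi-1)(u_0-u_1)\bigr)+1/n\le2\Gamma. \tag{4}
$$

*The bound on $u_0$.* The functions $\psi_g=u_0a_g$ take values in $[0,1]$. Since $e^{-x}\le1-x/2$ on that interval, $\mathbb E\exp\bigl(\frac n2P\psi_g-\sum_i\psi_g(Z_i)\bigr)\le1$ for each $g$. Summing over $g$, the same exponential at $\hat g$ has conditional mean at most $2^d/p$ given $E$. By Jensen's inequality and exchangeability,
$$
\|u_0\|^2=\mathbb E[P\psi_{\hat g}\mid E]\le2\,\mathbb E[\psi_{\hat g}(Z_1)\mid E]+2\eta^2 .
$$
On $E$, the models $f$ and $\hat g$ are tied. If also $a_{\hat g}(Z_1)=1$, then deleting $Z_1$ makes $\hat g$ strictly better, so $E'$ fails. Hence
$$
\mathbb E[\psi_{\hat g}(Z_1)\mid E]\le P\bigl(u_0(\varphi-\varphi_0)\bigr)\le P(u_0|\varphi-1|)+(1-\varphi_0)_+Pu_0 .
$$
By $Pu_0\le Pu_1$ and (2), the last term is at most $P(u_1|\varphi-1|)$. So (3) gives $\|u_0\|^2\le2\Gamma+2\eta^2\le4\Gamma$.

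*The bound on $u_1$.* Fix $z\in\mathcal Z_1$. On $E$, at least $(n-1)/2\ge n/4$ indices have $a_{\hat g}(Z_i)\ge0$. If $a_{\hat g}(z)=-1$, replacing any such observation by $z$ makes $\hat g$ strictly better than $f$. By exchangeability and the inclusions before (2),
$$
\frac{u_1(z)}4\le\frac{\mathbb P(E\setminus E_z)}p\le\frac{\mathbb P(E\cup E')-\mathbb P(E_z)}p=P\max(\varphi,\varphi_0)-\varphi(z).
$$
By (3), $P\max(\varphi,\varphi_0)\le\max(1,\varphi_0)+3\eta$. Put $b=1\wedge(\varphi_0-1)_+$. As $u_1\le1$, we obtain
$$
u_1\le4\bigl(b+3\eta+|\varphi-1|\bigr).
$$
Multiply by $u_1$ and integrate. By (2) and (4),
$$
b\,Pu_1=b\,Pu_0+b\Delta\le P(u_0|\varphi-1|)+2\Gamma .
$$
Also $3\eta Pu_1\le3\Gamma/2$. So (3) gives $\|u_1\|^2\le4(\Gamma+2\Gamma+3\Gamma/2)=18\Gamma$.

*Sum.* We have $\|u\|^2\le22\Gamma=44\eta\|u\|+22\eta^2$, so $\|u\|\le45\eta$. Then $\Gamma\le91\eta^2$, and (4) gives $\Delta\le182\eta^2$. This proves (1).

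### C.3 Classification: Two Identically Distributed Samples

Let $G(P)=\mathbb E_{S\sim P^N}R_P(\hat f(S))$. We claim
$$
|G(P)-G(P')|\lesssim d\cdot d_{\mathrm{TV}}(P,P'). \tag{5}
$$
This is immediate for $N\le2$, so take $n=N-1\ge2$.

The fit on $(Z_1,\dots,Z_n,z)$ lies in $\mathcal M_v$ for $v(f)=\ell_f(z)$. The sets $\mathcal M_0$ and $\mathcal M_v$ intersect. Indeed, any member of $\mathcal M_0$ with $v=0$ lies in $\mathcal M_v$. If there is none, the minimum rises by exactly one, because total losses are integers, and then $\mathcal M_0\subseteq\mathcal M_v$. Applying (1) to both sets gives, for every $z$,
$$
\Bigl|\mathbb ER_P\bigl(\hat f(Z_1,\dots,Z_n,z)\bigr)-\mathbb E\min_{\mathcal M_0}R_P\Bigr|\le\frac{728\,d}n .
$$

Now let $P_\tau=(1-\tau)P+\tau P'$. The function $G(P_\tau)$ is a polynomial in $\tau$. With all samples drawn from $P_\tau$, its derivative is
$$
N\int\mathbb ER_{P_\tau}\bigl(\hat f(Z_1,\dots,Z_n,z)\bigr)\,(P'-P)(dz)+\mathbb E\bigl[R_{P'}(\hat f)-R_P(\hat f)\bigr].
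$$
The integrand ranges over an interval of length $\lesssim d/N$, and the second term is at most $d_{\mathrm{TV}}(P,P')$ in absolute value. Integrating over $\tau$ gives (5).

### C.4 Classification: Drift Within a Window

Let $S$ have independent coordinates with laws $\mu_1,\dots,\mu_N$, each within $\delta$ of their average $Q$. We claim
$$
|\mathbb ER_Q(\hat f(S))-G(Q)|\le12\sqrt d\,\delta. \tag{6}
$$
We expand around the average measure, as in Roos (2010). Multiply symmetric signed measures by taking their tensor product and averaging over permutations of the coordinates. This product is commutative and associative, and the total variation norm $\|\cdot\|_1$ is submultiplicative for it.

Put $\Delta_i=\mu_i-Q$, so that $\sum_i\Delta_i=0$ and $\|\Delta_i\|_1\le2\delta$. The randomly permuted sample has law
$$
\mu=\prod_{i=1}^N(Q+\Delta_i)=Q^N+\sum_{m=1}^NQ^{N-m}\mathsf e_m,
$$
where $\mathsf e_m$ is the $m$th elementary symmetric polynomial in the $\Delta_i$. Put $s=2\delta\sqrt N$. The power sums $\mathsf p_j=\sum_i\Delta_i^j$ satisfy $\mathsf p_1=0$ and $\|\mathsf p_j\|_1\le s^j$ for $j\ge2$.

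Newton's identities state that $m\mathsf e_m=\sum_{j=1}^m(-1)^{j-1}\mathsf e_{m-j}\mathsf p_j$. For $s\le1/2$, they show that $\Sigma=\sum_{m=1}^N\|\mathsf e_m\|_1$ obeys $\Sigma\le2s^2(1+\Sigma)$, so $\Sigma\le4s^2$. For $s>1/2$, use $\|\mu-Q^N\|_1\le2$. In both cases $\|\mu-Q^N\|_1\le8s^2=32N\delta^2$.

The excess risk $e$ of Lemma 1 is a symmetric function of the sample. Its second moment is at most $2d/N$ under both $\mu$ and $Q^N$. By Cauchy–Schwarz,
$$
\Bigl|\int e\,d(\mu-Q^N)\Bigr|\le\Bigl(\frac{4d}N\cdot32N\delta^2\Bigr)^{1/2},
$$
which gives (6).

To finish, apply (6) to the fold's window and to the final window. Changing the test distribution to $P_{T+1}$ costs at most $\delta$ in each. By (5), $|G(Q^{(k)})-G(Q_h)|\lesssim d\delta$. The sum of these errors is $\lesssim d\delta$. ∎

## Appendix D: Proof of Theorem 1 (Weighted Bound)

Let $R^*_\lambda=\inf_{\mathcal F_\lambda}R_{T+1}$. Let $e_{\lambda,k}$ and $W_{\lambda,k}$ be the variables of Lemma 1 for fold $k$, and put $\zeta_{\lambda,k}=\widehat{\mathrm{CV}}_k(\lambda)-R_{k+h}(\hat f_{\lambda,k})$. For $t\in\{k+h,T+1\}$,
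$$
|R_t(\hat f_{\lambda,k})-R^*_\lambda-e_{\lambda,k}|\le2\delta_k. \tag{7}
$$
Taking $t=k+h$ and averaging,
$$
\Bigl|\widehat{\mathrm{CV}}_w(\lambda)-R^*_\lambda-\sum_kw_k(e_{\lambda,k}+\zeta_{\lambda,k})\Bigr|\le2\delta_w. \tag{8}
$$

*Validation noise.* Given the periods before $k+h$, the variable $\zeta_{\lambda,k}$ is centered with variance proxy $1/(4B)$. So $\sum_kw_k\zeta_{\lambda,k}$ has proxy $\|w\|_2^2/(4B)$, as in Baranovski (2026).

*Training noise.* Suppose each $X_k$ is a centered function of the $k$th training window with proxy $v$. Folds in the same residue class modulo $h$ have disjoint windows. Hölder's inequality over these classes, as in Janson (2004), gives
$$
\mathbb Ee^{t\sum_kw_kX_k}\le\prod_{j=1}^h\Bigl(\prod_{k\equiv j}\mathbb Ee^{htw_kX_k}\Bigr)^{1/h}\le e^{t^2hv\|w\|_2^2/2}.
$$
The largest absolute value of $J$ variables with proxy $v$ has mean at most $\sqrt{2v\log(2J)}$. Using Lemma 1 and $h/N=1/B$,
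$$
\mathbb E\max_\lambda\Bigl|\sum_kw_kX_{\lambda,k}\Bigr|\lesssim
\begin{cases}
\nu_w,&X=\zeta\ \text{ or }\ X=W-\mathbb EW,\\
C\nu_w,&X=e-\mathbb Ee.
\end{cases}\tag{9}
$$

*The first bound.* Since $d_{\mathrm{TV}}(Q_h,P_{T+1})\le\delta_w$, both $\mathcal R(\lambda)$ and $\bar{\mathcal R}(\lambda)$ lie between $R^*_\lambda$ and $R^*_\lambda+2\delta_w+C/\sqrt N$. Also $0\le e_{\lambda,k}\le C/\sqrt N+W_{\lambda,k}-\mathbb EW_{\lambda,k}$. By (8) and (9), the expected maximum distance from $\widehat{\mathrm{CV}}_w$ to either target is $\lesssim\delta_w+\nu_w+C/\sqrt N$.

*The second bound.* By (7) with $t=T+1$ and Lemma 2, $|R^*_\lambda+\mathbb Ee_{\lambda,k}-\bar{\mathcal R}(\lambda)|\lesssim A\delta_k$. So (8) and (9) give
$$
\mathbb E\max_\lambda|\widehat{\mathrm{CV}}_w(\lambda)-\bar{\mathcal R}(\lambda)|\lesssim A\delta_w+C\nu_w .
$$
The selection error is at most twice the expected maximum distance between score and target, which proves the theorem. ∎

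## Appendix E: Proof of Lemma 3

We use the standard reduction to testing (Tsybakov, 2009). An observation is $(\sigma_1,\dots,\sigma_J,\xi)$, with $\xi$ independent of the rest. Configuration $j$ applies the base class and its fit to $(\sigma_j,\xi)$.

Under $P^{j,\theta}$, all $\sigma_i$ are zero with probability $1-\kappa$. Otherwise they are independent signs, all fair except that $\sigma_j=+1$ with probability $1/2+\theta/\kappa$. Write $P^0$ for the law at $\theta=0$. Then
$$
d_{\mathrm{TV}}(P^{j,\theta},P^{j,\theta'})=|\theta-\theta'|,\qquad\chi^2(P^{j,\theta}\,\|\,P^0)=4\theta^2/\kappa .
$$
Path $j$ is $P_t=P^{j,\theta_t}$, where
$$
\vartheta=\tfrac1{10}\min\bigl\{\theta_0,\kappa^{\frac\alpha{2\alpha+1}}V\bigr\},\qquad
\theta_t=\bigl(\vartheta-L(T-h+1-t)_+^\alpha\bigr)_+ .
$$
It satisfies Assumption 2, and $\theta_t=\vartheta$ on the final window and at deployment. So configuration $j$ has fitted risk $g(\vartheta)$, and every other has fitted risk $g(0)\ge g(\vartheta)+a\vartheta$.

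Let $\mathbb P_j$ be the law of the record on path $j$, and $\mathbb P_0$ its law on the constant path $P^0$. At most $h+(\vartheta/L)^{1/\alpha}$ observed periods have $\theta_t>0$. So $\chi^2=\chi^2(\mathbb P_j\|\mathbb P_0)$ satisfies
$$
\log(1+\chi^2)\le\frac{4N\vartheta^2}\kappa+\frac{4B\vartheta^{2+1/\alpha}}{\kappa L^{1/\alpha}}\le(0.04+0.004)\log J .
$$
Hence $\chi^2\le J^{0.1}-1\le J/10$. With $q_j=\mathbb P_0(\hat\lambda=j)$, Cauchy–Schwarz gives
$$
\frac1J\sum_j\mathbb P_j(\hat\lambda=j)\le\frac1J\sum_j\bigl(q_j+\sqrt{\chi^2q_j}\bigr)\le\frac1J+\sqrt{\frac{\chi^2}J}<\frac56 .
$$
On some path the rule is wrong with probability at least $1/6$, and its selection error there is at least $a\vartheta/6$. ∎

## Appendix F: Proof of Lemma 4

**Part (a).** The class has only two risk values, so population minimizers exist. On $n$ observations, $\mathbb E|R_Q(f_0)-\hat R(f_0)|\le1/(2\sqrt n)$. Almost surely, every $f_I$ satisfies
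$$
R_Q(f_I)-\hat R(f_I)\le\frac\beta2\Bigl(1\wedge\frac Nn\Bigr)\le\frac C{2\sqrt n}.
$$
This gives Assumption 4. The fit is $f_0$ with probability $\pi(\theta)=(1-\frac1{2N}+\theta)^N$, and $\pi'\ge N/2$ on $[0,1/(2N)]$. Since
$$
g(\theta)=\frac1{2N}+\frac\beta2-\pi(\theta)\Bigl(\frac\beta2+\theta\Bigr),
$$
we get $g(0)-g(\theta)\ge\beta N\theta/4=C\sqrt N\theta/4$.

**Part (b).** We use the local limit theorem for a sum $X$ of independent Bernoulli variables with mean $\mu$ and variance $s^2$ (see Pitman, 1997). It states that $\sup_x|s\,\mathbb P(X=x)-\phi((x-\mu)/s)|\lesssim1/s$, where $x$ ranges over the integers and $\phi$ is the standard normal density. It has the following consequence.

> **(LL)** For each $c_1>0$ there is $c_2>0$ with this property. Consider a sum of $m\ge0$ independent signs, each equal to $+1$ with probability in $[1/4,3/4]$. It takes every attainable value within $c_1\sqrt{m+1}$ of its mean with probability at least $c_2/\sqrt{m+1}$.

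For large $m$ this follows from the local limit theorem. For bounded $m$, every attainable value has probability at least $4^{-m}$.

Since $r\ge8$, we have $n\ge N/2$ and $\gamma^2n\ge4$. Also $\kappa N=\gamma^{-2}$.

*Class size.* The law $\mathrm{Bin}(n,x_0/n)$ has median $x_0$. Its relative entropy to $\mathrm{Bin}(n,1/2)$ is at most $4n(4\gamma)^2\le64r$. Data processing for the event $\{X\le x_0\}$ gives $\frac12\log(1/F_1(x_0))\le64r+\log2$. As $F_2\ge F_1$,
$$
n_1+n_2\le4/F_1(x_0)\le16e^{128r}\le2^{400r}=2^d .
$$
The fit is order-invariant, so Assumption 5 holds.

*The two minima.* For $1\le x\le(1/2-2\gamma)n$, the ratio of the $\mathrm{Bin}(n,p_i)$ probabilities at $x$ and $x-1$ is at least
$$
\frac{1/2+2\gamma}{1/2-2\gamma}\cdot\frac{1/2-\gamma}{1/2+\gamma}\ge1+2\gamma .
$$
So $F_i(x)\ge(1+2\gamma)F_i(x-1)$ in this range. Put $l=\lceil3/\gamma\rceil$. Then $l\le4/\gamma\le\gamma n$ and $(1+2\gamma)^l\ge100$.

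Let $M_i$ be the smallest error count in group $i$ on $n$ observations with $\sigma=0$. Since $1\le n_iF_i(x_0)\le2$,
$$
\mathbb P(M_i\le x_0-l)\le n_iF_i(x_0-l)\le0.02,\qquad
\mathbb P(M_i>x_0+l)\le e^{-n_iF_i(x_0+l)}\le e^{-100}.
$$
Therefore
$$
\mathbb P(|M_2-M_1|\le8/\gamma)\ge0.9. \tag{10}
$$

*The probability of switching.* Let $\pi(\theta)$ be the probability that the fit lies in group 2, and take $0\le\theta\le\kappa\gamma/4=1/(4\sqrt{rN})$. Among the first $N-1$ observations, let $m$ count those with $\sigma\ne0$, and let $U$ be the sum of their signs. On the remaining $N-1-m$, let $\Xi$ be the best error count in group 2 minus the best in group 1.

If the last observation has $\sigma=\pm1$, then group 2 wins exactly when $\Xi\le U\pm1$. Differentiating the product measure, as in the Margulis–Russo formula,
$$
\pi'(\theta)=N\,\mathbb P\bigl(U\in\{\Xi-1,\Xi\}\bigr).
$$
By Chebyshev's inequality, $|m-\gamma^{-2}|\le2/\gamma+1$ with probability at least $3/4$. Condition on such an $m$. As $\gamma\le1/20$,
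$$
\tfrac12\gamma^{-2}\le m\le2\gamma^{-2},\qquad m\ge17/\gamma,\qquad|(N-1-m)-n|\le3/\gamma .
$$
Adding or removing one observation changes the difference of the two minima by at most one. So (10) gives $|\Xi|\le11/\gamma$ with conditional probability at least $0.9$.

Given $m$, the sum $U$ is independent of $\Xi$, and its mean lies in $[0,m\gamma/2]\subseteq[0,1/\gamma]$. When $|\Xi|\le11/\gamma$, one of $\Xi-1$ and $\Xi$ is an attainable value of $U$ within $13/\gamma$ of that mean. By (LL), it has probability $\gtrsim\gamma$. Hence $\pi'(\theta)\ge cN\gamma$ for an absolute constant $c>0$.

*The slope.* The risks in the two groups are $1/2+\theta$ and $1/2-(1-\kappa)\gamma-\theta$. So
$$
g(0)-g(\theta)\ge(1-\kappa)\gamma\bigl(\pi(\theta)-\pi(0)\bigr)-\theta\ge\Bigl(\frac{cr}2-1\Bigr)\theta .
$$
This is $\gtrsim d\theta$ once $r\ge\max\{8,4/c\}$. ∎

## Appendix G: Proofs of Theorems 2–4 (Minimax Rates)

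### G.1 Upper Bounds

Selection errors never exceed one. For $0<H\le H_0$, put equal weights on the $\lceil H\rceil$ folds ending with fold $T-2h$. These exist on a long record and do not use the final window. They have
$$
\delta_w\le3D+LH^\alpha,\qquad\nu_w\le\sqrt{\log J/(BH)} .
$$
With $H=H_0$, Theorem 1 gives error $\lesssim D+V+C/\sqrt N$ for both targets. This is the upper bound of Theorem 2.

Put $\Phi=(AC^{2\alpha})^{1/(2\alpha+1)}$. This equals $CN^{1/(4\alpha+2)}$ in Theorem 3 and $d^{(\alpha+1)/(2\alpha+1)}$ in Theorem 4. It remains to treat the case $\Phi V<C/\sqrt N$. Take $H=(C/A)^{2/(2\alpha+1)}H_0\le H_0$, so that
$$
ALH^\alpha=C\sqrt{\log J/(BH)}=\Phi V .
$$
The case assumption gives $H>h\log J\ge h/2$, so $D\le2LH^\alpha$. Since $A,C\ge1$, Theorem 1 gives error $\lesssim\Phi V$.

### G.2 Lower Bounds for $D$ and $V$

A sum of three terms is at most three times the largest, so each term may have its own example. The examples in this subsection have zero-one losses and at most two models per class. They work for both targets, so they serve all three theorems.

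*Fixed predictors.* Apply Lemma 3 with $\kappa=1$ and the single loss $\mathbf 1\{\sigma=-1\}$. Then $g(\theta)=1/2-\theta$, and the two targets coincide. This gives the lower bound
$$
\gtrsim\min\bigl\{1,\ V,\ \sqrt{\log J/N}\bigr\}. \tag{11}
$$

*A near tie on the final window.* Suppose $D\ge N^{-1/2}$. Put $\bar D=D\wedge1$ and $\tau=1/(32\sqrt N)\le\bar D/32$. Writing $[x]_a^b$ for $x$ clipped to $[a,b]$, set
$$
b_t=\frac{\bar D}8\Bigl[\frac{t-T+(h-1)/2}h\Bigr]_{-1}^1,\qquad
\tau_t=\tau\Bigl[\frac{t-T+2h-1}h\Bigr]_0^1 .
$$
On the final window, $b_t$ is antisymmetric about the midpoint and $\tau_t=\tau$. At deployment, $b_{T+1}\ge\bar D/16$ and $\tau_{T+1}=\tau$.

An observation is a pair of independent signs. On the first path, $\sigma_1$ and $\sigma_2$ equal $+1$ with probabilities $\frac12+b_t+\tau_t$ and $\frac12+b_t-\tau_t$. The second path exchanges the two. These probabilities lie in $[1/4,3/4]$ and are $\alpha$-Hölder in $t$ with constant at most $(\frac14+\frac1{32})L$. So Assumption 2 holds.

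Configuration $j\in\{1,2\}$ has the two losses $\mathbf 1\{\sigma_j=-1\}$ and $\mathbf 1\{\sigma_j=+1\}$, with ties going to the first. Every other configuration has constant loss one. Put $\theta_\pm=b_{T+1}\pm\tau\ge\bar D/32$. The configurations with shifts $+\tau$ and $-\tau$ have population risks $\frac12-\theta_+$ and $\frac12+\theta_-$, which differ by $\gtrsim\bar D$.

For the fitted risks, let $U$ be the sum of the $N$ signs in the final window when their probabilities are $\frac12+b_t+x$. Let $U_{-i}$ omit the $i$th sign, and put $p(x)=\mathbb P(U\ge0)$. By symmetry, $p(0)\ge1/2$. For $|x|\le\tau$ we have $|\mathbb EU_{-i}|\le2N\tau+1$, so (LL) gives
$$
p'(x)=\sum_i\mathbb P\bigl(U_{-i}\in\{-1,0\}\bigr)\gtrsim\sqrt N .
$$
Thus $p(\tau)-p(-\tau)\gtrsim1$. The fitted risks are $\frac12-\theta_\pm(2p(\pm\tau)-1)$. The one with shift $+\tau$ is at most $1/2$, and it is below the other by at least $2\theta_-(p(\tau)-p(-\tau))\gtrsim\bar D$.

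For either target, the two paths therefore have different best configurations, and a wrong choice costs $\gtrsim\bar D$. The paths differ on at most $2N$ observations, each contributing relative entropy at most $2\cdot\frac{16}3(2\tau)^2$. The total is at most $1/12$. By Pinsker's inequality, every rule is wrong with probability at least $1/4$ on one of the paths. This gives the lower bound $\gtrsim D\wedge1$ when $D\ge N^{-1/2}$.

*Combining the two.* The rate $V$ is a weighted geometric mean of $D$ and $\sqrt{\log J/N}$, so it lies between them. If $D<N^{-1/2}$, then (11) is $\gtrsim D$. So $D\wedge1$ is a lower bound in all cases. It covers $V\wedge1$ when $V\le D$. When $V>D$, we have $V\le\sqrt{\log J/N}$, and (11) gives $V\wedge1$.

### G.3 Lower Bounds for the Last Term

*Theorem 2.* Let $\beta=C/\sqrt N$. An observation is $(\xi,y)$, with $\xi$ uniform on $[0,1]$. There are two constant paths, one with $y=0$ and one with $y=1$.

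Configuration 1 contains the losses $\beta\mathbf 1\{\xi\notin I\}$ for $|I|\le N$. It contains one more model, with loss $\beta/4$ if $y=0$ and $\beta$ if $y=1$. Every other configuration has constant loss $\beta/2$. Assumption 4 holds because $\beta(1\wedge N/n)\le C/\sqrt n$.

The fit of configuration 1 always memorizes its sample. So, almost surely on both paths, its fold scores all equal $\beta$ and the others all equal $\beta/2$. A score rule has the same law on the two paths. But $\mathcal R(1)=\beta/4$ on the first and $\mathcal R(1)=\beta$ on the second. The selection error is therefore at least $\beta/8$ on one of them.

*Theorem 3.* Apply Lemma 3 to Lemma 4(a), with $\kappa=1/N$ and $\theta_0=1/(2N)$. The resulting lower bound has order
$$
C\sqrt N\min\bigl\{N^{-1},\ N^{-\frac\alpha{2\alpha+1}}V\bigr\}=\min\bigl\{C/\sqrt N,\ CN^{\frac1{4\alpha+2}}V\bigr\}.
$$

*Theorem 4.* If $d<d_0$, the last term is $\lesssim V\wedge1$, which Appendix G.2 covers. Otherwise apply Lemma 3 to Lemma 4(b), with $\kappa=1/r$ and $\theta_0=1/(4\sqrt{rN})$. The resulting lower bound has order
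$$
d\min\bigl\{(dN)^{-1/2},\ d^{-\frac\alpha{2\alpha+1}}V\bigr\}=\min\bigl\{\sqrt{d/N},\ d^{\frac{\alpha+1}{2\alpha+1}}V\bigr\}.
$$
Together with Appendices G.1 and G.2, these bounds prove the three theorems. ∎
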